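# Nonparametric Manifold Regression: The Corank of the Input Map Sets the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regression describes a non-one-to-one input-output relation by a latent manifold, observed with exact inputs and Gaussian output noise. Its existing theory concerns the consistency of curves with a known parametric form. This paper determines the minimax rate when the manifold is unspecified, in all input and output dimensions. For generic closed relations with $d$ inputs and sufficiently high smoothness $\beta$, the rate in Hausdorff distance is $(\Lambda_n/n)^{\beta/(2\beta+d+2r)}$. Here $r$ is the largest corank of the input map, and $\Lambda_n=\log n$, except that $\Lambda_n=1$ when $d=r^2$. The latent density and the noise variance are unknown. For curves the rate is $n^{-\beta/(2\beta+3)}$ for every $\beta>2$. For a scalar output, multivaluedness costs exactly two dimensions, and cusps and higher catastrophes cost no more than folds. Forward prediction keeps the classical regression rate, whereas inverse prediction can be polynomially slower.

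## 1. Introduction

A $\beta$-smooth regression function of $d$ inputs can be estimated uniformly at the optimal rate $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982). Many relations are not functions, however. A hysteresis loop, or the configuration surface of a robot arm, assigns several outputs to one input. Lin and Lin (2026) model such relations by

$$X_i=f(T_i),\qquad Y_i=g(T_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with unobserved states $T_i$, and they predict by slicing the manifold traced by $(f,g)$. They prove consistency for parametric plane curves under an identification hypothesis. The nonparametric and higher dimensional problems are left open.

The difficulty lies where branches meet. Given $X=x$, the output follows a Gaussian mixture whose components collide and disappear as $x$ varies. The density of $X$ is unbounded at the same places. In high dimensions these singularities admit no finite list of normal forms.

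This paper shows that one integer governs the minimax rate. If $r$ is the largest dimension of the kernel of $Df$, the rate is

$$\omega_n=\Big(\frac{\Lambda_n}{n}\Big)^{\beta/(2\beta+d+2r)},\qquad 
\Lambda_n=\begin{cases}\log n,&d>r^2,\\ 1,&d=r^2.\end{cases} \tag{2}$$

Putting $r=0$ in this formula gives Stone's rate. Each direction lost by the input map adds two dimensions.

Several neighboring problems have been studied. Modal regression (Chen et al., 2016) estimates conditional modes, which generally differ from the slices of the manifold when $\sigma>0$. Nonparametric mixtures of regressions (Huang et al., 2013; Aragam and Yang, 2023) have a fixed number of branches, each defined for all inputs. Manifold estimation has polynomial rates under vanishing noise (Aamari and Levrard, 2019), but only logarithmic rates under Gaussian noise in every coordinate (Genovese et al., 2012). Algebraic sets of fixed degree can be fitted from debiased moments (Usevich and Markovsky, 2016; González-Sanz et al., 2025). To our knowledge, no rate was available for the nonparametric model (1).

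The estimator uses the Hermite debiasing of the last two papers. Wu and Yang (2020) combined that device with polynomial interpolation for a single Gaussian mixture. Colliding points in several variables are handled by Kergin interpolation, which Gass and Stecconi (2023) used for zeros of random fields. Two further steps make the rate sharp. The first is a bound on the mass that other branches can place over a patch of the manifold, proved without classifying singularities. The second builds nearly indistinguishable relations from the classical multidimensional residue formula.

Section 2 explains the method at a single fold. Section 3 gives the model, the estimator and the minimax rate. Section 4 treats prediction, Section 5 works out special cases, and Section 6 concludes. Proofs are in Appendix A.

## 2. An Illustrative Example

Assigning each observation to the nearest branch does not work. Take $f(t)=\cos t$ and $g(t)=\theta^\star\sin t$, with $\theta^\star>0$ and $T$ uniform on $[0,2\pi]$. The profile loss of Lin and Lin is $(|Y|-\theta|\sin T|)^2$. By Jensen's inequality, its expectation is minimized at

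$$\frac{\mathbb E(|Y||\sin T|)}{\mathbb E\sin^2T}>\theta^\star .$$

Their identification hypothesis therefore fails at the true parameter for every $\sigma>0$.

Branches can instead be separated algebraically. Suppose a pilot estimate is the parabola $u^2=x$, and the true curve is $u^2-x=\Delta(u)$ with $\Delta$ small. For $x>0$, put

$$P(u)=u^2-x,\qquad L(u)=\frac{u+\sqrt x}{2\sqrt x}.$$

On the true upper branch, $LP\approx\Delta$. On the lower branch $LP$ is of second order in $\Delta$, because it has a double zero at $-\sqrt x$. An unbiased estimate of $LP$ at the noiseless output is

$$\frac{Y^3-3\sigma^2Y+\sqrt x\,(Y^2-\sigma^2)-xY-x^{3/2}}{2\sqrt x}.$$

About $ns$ observations have $\sqrt{X}$ of order $s$, and each gives an estimate with variance of order $s^{-2}$. Balancing $(ns^3)^{-1/2}$ against the approximation error $s^\beta$ suggests the rate $n^{-\beta/(2\beta+3)}$. The next section makes this rigorous in every dimension.

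## 3. Nonparametric Manifold Regression Model

### 3.1 Admissible Classes

Let $N$ be a compact $d$-dimensional Riemannian manifold of unit volume without boundary. Let $\Psi=(f,g):N\to\mathbb R^d\times\mathbb R^q$ be an embedding. The target is $M=\Psi(N)$, and the loss is the Hausdorff distance $d_H$.

In (1), the pairs $(T_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i\sim\mathcal N(0,I_q)$ is independent of $T_i$. The density $\rho$ of $T_i$ and the number $\sigma$ are unknown. Both take values in $[1/a_0,a_0]$ for a fixed $a_0>1$. No smoothness of $\rho$ is assumed.

The *corank* of $f$ at $t$ is $\dim\ker Df(t)$. Let $E_t$ be the orthogonal complement of the range of $Df(t)$, and let $\mathbb B_t(\xi,v)$ be the projection of $D^2f(t)[\xi,v]$ onto $E_t$. Two standard conditions are imposed at every $t$.

**(G1)** The map $\xi\mapsto\mathbb B_t(\xi,\cdot)$ from $T_tN$ to $\operatorname{Hom}(\ker Df(t),E_t)$ is onto.

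**(G2)** The multiplicity of $f$ at $t$ is at most $K$. That is, the Taylor polynomial of degree $K$ of $f-f(t)$ has at $t$ an isolated complex zero of multiplicity at most $K$.

Call a smooth embedding *generic* if both conditions hold for some $K$. Generic embeddings are open and dense among smooth embeddings, by theorems of Thom and Tougeron (Golubitsky and Guillemin, 1973, Chapters VI and VII). Their corank is at most $\min(q,\sqrt d)$. The case $K=2$ means that every singular point is a fold, and then the corank is at most one.

Write $\ell=\lceil\beta\rceil-1$ and $C^\beta=C^{\ell,\beta-\ell}$, and fix an integer $1\le r\le\min(q,\sqrt d)$. A class $\mathcal C$ of embeddings is *admissible* if it is bounded in $C^\beta$ and closed under uniform convergence, its members satisfy (G1) and (G2) with corank at most $r$, and

$$K=2,\ r=1,\ \beta>2\qquad\text{or}\qquad K\ge3,\ \beta>(r+1)K. \tag{3}$$

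Under (3), every sufficiently small closed $C^\beta$ ball around a generic embedding is admissible. An admissible class need not be small.

From now on $\mathcal C$ is admissible and $\mathcal M=\{\Psi(N):\Psi\in\mathcal C\}$. Put $\kappa=2$ if $K=2$ and $\kappa=3r$ otherwise, so that $2r\le\kappa<\beta$. Positive constants $c,C$ depend only on $\mathcal C$ and $a_0$. Suprema of risks are taken over $\Psi\in\mathcal C$, $\rho$ and $\sigma$.

### 3.2 A Debiased Local Polynomial Estimator

The estimator repeatedly improves a pilot $M_0\in\mathcal M$. Write $\pi(x,u)=x$. For $z\in M_0$, let $\lambda_1(z),\dots,\lambda_d(z)\in[0,1]$ be the singular values of $\pi$ on $T_zM_0$. For a bandwidth $s$, put

$$J(z)=\prod_i\lambda_i(z),\qquad J_s(z)=\prod_i\{\lambda_i(z)+s\}\ \ge\ cs^r .$$

Call an input $x$ *good* if $J(z)>\eta s^r$ for all $z\in M_0$ with $|\pi z-x|\le\eta s^2$. This condition concerns every branch over $x$. The *patch* at a center $z_0\in M_0$ is

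$$B=\{z\in M_0:\ |z-z_0|\le s,\ \ J(z)\ge\eta J_s(z_0),\ \ \pi z\text{ is good}\}.$$

**Lemma 1.** *There is a constant $\eta>0$ such that, for all $M_0\in\mathcal M$, $z_0\in M_0$ and $s\le c$,*

$$\operatorname{vol}B\ge cs^d,\qquad \operatorname{vol}\pi(B)\le CJ_s(z_0)s^d .$$

Thus a fixed fraction of every small ball is usable, whatever singularities lie over the same inputs. This $\eta$ is fixed below.

Let $\zeta(z)\in\mathbb R^d$ and $\zeta^\perp(z)\in\mathbb R^q$ be the coordinates of $z-z_0$ tangent and normal to $M_0$ at $z_0$. Within a small fixed distance $2c_1$ of $z_0$, every $M\in\mathcal M$ close to $M_0$ is a graph $\zeta^\perp=\gamma_M(\zeta)$. Define

$$Q=\zeta^\perp-\gamma_{M_0}(\zeta),\qquad \Delta_M=\gamma_M-\gamma_{M_0}.$$

Then $Q=\Delta_M(\zeta)$ on $M$, and the local task is to estimate $\Delta_M$.

For $z=(x,u_1)\in B$, list the points of $M_0$ over $x$ as $z_j=(x,u_j)$. Let $z_1,\dots,z_k$ be those within distance $c_1$ of $z_0$. Section A.1 shows that $k\le K$. Let $P_z$ be the Kergin interpolant of $Q(x,\cdot)$ at the nodes $u_1,u_1,u_2,\dots,u_k$, as defined in (8). Put

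$$A_z(u)=\int_0^1DP_z\{u_1+\lambda(u-u_1)\}\,d\lambda,\qquad 
L_z(u)=\frac{\det A_z(u)}{\det A_z(u_1)}\prod_{j>k}\frac{|u-u_j|^4}{|u_1-u_j|^4}.$$

The determinant is a classical Bezoutian. Since $A_z(u_j)(u_j-u_1)=0$ for $2\le j\le k$, the polynomial $L_z$ equals one at $u_1$ and zero at every other $u_j$.

Let $\mathcal H_\nu=\exp(-\nu\nabla^2/2)$ act on polynomials, where $\nabla^2$ is the Laplacian. Then

$$\mathbb E\{\mathcal H_\nu F(Y)\mid T\}=\big[\exp\{(\sigma^2-\nu)\nabla^2/2\}F\big](g(T)). \tag{4}$$

Let $\phi(\zeta)$ list the monomials in $\zeta/s$ of degree at most $\ell$, and write $\phi_z=\phi(\zeta(z))$. From $m$ fresh observations, compute

$$\hat\Sigma=\frac1{ms^d}\sum_{i=1}^m\sum_{\substack{z\in B\\ \pi z=X_i}}\phi_z\phi_z^\top\,\mathcal H_\nu L_z(Y_i),\qquad
\hat V=\frac1{ms^d}\sum_{i=1}^m\sum_{\substack{z\in B\\ \pi z=X_i}}\phi_z\,\mathcal H_\nu(L_zP_z)(Y_i)^\top .$$

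The local fit is $\hat\Delta=(\hat\Sigma^{-1}\hat V)^\top\phi$, or zero if $\hat\Sigma$ is singular.

**Proposition 1.** *Suppose $s\le c$, $d_H(M_0,M)\le\delta\le cs^\kappa$, $|\nu-\sigma^2|\le cs^r$, $m\ge C$ and $ms^{2\beta+d+2r}\ge1$. For $1\le\tau\le\log^3m$, with probability at least $1-Ce^{-\tau}$,*

$$\sup_{|\zeta|\le2s}|\hat\Delta-\Delta_M|\le C\Big\{s^\beta+\frac{\delta^2}{s^\kappa}+\frac{|\nu-\sigma^2|}{s^r}+\Big(\frac{\tau}{ms^{d+r}J_s(z_0)}\Big)^{1/2}\Big\}. \tag{5}$$

The pilot error enters quadratically. The same can be arranged for the variance. Let $O$ be the projection of one patch with a small fixed bandwidth, and put $W_x(u)=\prod_{(x,u_j)\in M_0}|u-u_j|^2$. Given a rough value $\nu_0$ and a small constant $c_0$, let $\hat\nu$ be the smallest minimizer of

$$\Big|\frac1m\sum_{i=1}^m1_O(X_i)\,\mathcal H_\nu W_{X_i}(Y_i)\Big|\quad\text{over }|\nu-\nu_0|\le c_0. \tag{6}$$

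**Lemma 2.** *Suppose $|\nu_0-\sigma^2|\le c_0$, $d_H(M_0,M)\le\delta\le c$ and $1\le\tau\le\log^3m$. Then $|\hat\nu-\sigma^2|\le C(\delta^2+\sqrt{\tau/m})$ with probability at least $1-Ce^{-\tau}$.*

All selections of manifolds below take the first eligible member of a fixed countable dense family, which ensures measurability. A *round* with parameters $(s,\delta,m)$ has three steps.

1. Compute $\hat\nu$ from $m$ fresh observations.
2. From $m$ further observations, compute $\hat\Delta$ at each center of a maximal $s$-separated subset of $M_0$.
3. Replace $M_0$ by an $M'\in\mathcal M$ within distance $2\delta$ that minimizes $\max_{z_0}\sup_{|\zeta|\le2s}|\hat\Delta-\Delta_{M'}|$ up to an error $s^\beta$.

**Algorithm 1.** Fix a large constant $C_0$, then a small constant $s_0$.

1. From $\lfloor n/4\rfloor$ observations, obtain $(M_0,\nu_0)$ by fitting the model to the empirical characteristic function. Minimize the $L^2$ distance under a standard Gaussian weight, up to an error $1/n$.
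2. Put $m=\lfloor n/\log^2n\rfloor$ and $s_j=2^{-j}s_0$. Run the rounds $(s_j,C_0s_{j-1}^\beta,m)$ for $j=1,\dots,j_n$, where $j_n$ is the last index with $ms_j^{2\beta+d+2r}\ge\log^2n$.
3. Run a final round with $m=\lfloor n/4\rfloor$, $s=(\Lambda_n/m)^{1/(2\beta+d+2r)}$ and $\delta=C_0s_{j_n}^\beta$. Return the result $\hat M_n$.

### 3.3 The Minimax Rate

**Theorem 1.** *For every admissible class and all large $n$, Algorithm 1 satisfies $\sup\mathbb E\,d_H(\hat M_n,M)\le C\omega_n$.*

The lower bound needs a point where the corank $r$ is realized by real branches. Call a point $t$ of corank $r$ *split* if two conditions hold:

- The quadratic map $v\mapsto\mathbb B_t(v,v)$ on $\ker Df(t)$ has no nonzero complex zero.
- For some linear map $W$ and some $e\in E_t$, the equation $\frac12\mathbb B_t(v,v)+Wv=e$ has $2^r$ distinct real solutions in $\ker Df(t)$.

Every fold is split.

**Theorem 2.** *Suppose $\mathcal C$ contains a $C^\beta$ ball, of any positive radius, around a smooth embedding with a split point of corank $r$. Then, for all large $n$,*

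$$\inf_{\hat M}\sup\mathbb E\,d_H(\hat M,M)\ge c\,\omega_n. \tag{7}$$

*This holds even when $\sigma=1$ is known.*

**Proposition 2.** *(i) Every generic embedding with largest corank one has a split point. (ii) For every $1\le r\le\min(q,\sqrt d)$, some generic embedding of the sphere has largest corank $r$ and a split point of that corank.*

Hence (2) is sharp, including the logarithm, for every possible triple $(d,q,r)$. In the most common dimensions it is sharp around every generic relation.

**Corollary 1.** *Let $q=1$ or $d\le3$. On every sufficiently small $C^\beta$ ball around a generic embedding, with $\beta$ as in (3), the minimax risk is of order $n^{-\beta/(2\beta+3)}$ if $d=1$. It is of order $(\log n/n)^{\beta/(2\beta+d+2)}$ if $d\ge2$.*

## 4. Manifold Prediction

The forward and inverse prediction sets are

$$\mathcal F_M(x_0)=\{y:(x_0,y)\in M\},\qquad \mathcal G_M(y_0)=\{x:(x,y_0)\in M\}.$$

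Lin and Lin (2026) prove consistency for both when the latent roots are simple. The next two theorems give optimal nonparametric rates under that condition.

**Theorem 3.** *Suppose that, for every member of $\mathcal C$, $x_0$ is a regular value of $f$ in its range. Then some estimator satisfies*

$$\sup\mathbb E\,d_H\{\hat{\mathcal F},\mathcal F_M(x_0)\}\le Cn^{-\beta/(2\beta+d)}.$$

*This rate is optimal if $\mathcal C$ contains a $C^\beta$ ball.*

**Theorem 4.** *Let $q=d$. Suppose that, for every member of $\mathcal C$, $y_0$ is a regular value of $g$ in its range. Then some estimator satisfies*

$$\sup\mathbb E\,d_H\{\hat{\mathcal G},\mathcal G_M(y_0)\}\le Cn^{-\beta/(2\beta+d+2r)}.$$

*This rate is optimal under the hypothesis of Theorem 2 if $y_0$ is the output at the split point.*

The two slices are geometrically symmetric, but their statistical difficulty differs. A transversal inverse slice can pass through a point where the input map folds.

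## 5. Case Studies

### 5.1 Hysteresis Loop

The loop of Lin and Lin has $f(t)=2\cos t$ and $g(t)=3\tanh\{\cos(t-0.5)\}$. It is embedded and has two folds. Consider a small $C^3$ ball around it. Forward prediction at a fixed $|x_0|<2$ has rate $n^{-3/7}$. The whole loop has rate $n^{-1/3}$, and so does inverse prediction at the turning outputs $\pm3\tanh(\cos0.5)$.

### 5.2 Catastrophe Surfaces

For a scalar output, folds, cusps and swallowtails have multiplicities $2$, $3$ and $4$. In a single Gaussian mixture, the rate deteriorates with each additional colliding component (Heinrich and Kahn, 2018). Corollary 1 shows that this does not happen for a generic smooth relation. All these singularities have corank one.

### 5.3 Vector Outputs

Corank two first occurs when $d=4$ and $q\ge2$. A real quadratic map of the plane with no nonzero complex zero is linearly equivalent to $(v_1^2,v_2^2)$ or to complex squaring. Both are split, the latter because $v^2=\bar v$ has four solutions. Around a generic relation with such a point, the rate is $n^{-\beta/(2\beta+8)}$ for $d=4$. It is $(\log n/n)^{\beta/(2\beta+d+4)}$ for $5\le d\le8$.

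### 5.4 A Nongeneric Curve

Smoothness alone does not give a polynomial rate.

**Proposition 3.** *Let $d=q=1$ and $\beta>2$. Let a smooth closed embedded curve satisfy $\Psi(t)=(0,t)$ on an interval. On any $C^\beta$ ball around it, the minimax risk is at least $c_kn^{-\beta/(k+1)}$ for every integer $k\ge1$, with $c_k>0$.*

## 6. Conclusion

A generic smooth relation can be recovered at a polynomial rate under fixed output noise, without a parametric form or branch labels. Compared with ordinary regression, the effective dimension grows by twice the corank of the input map.

The results concern closed embedded manifolds, so endpoints and self-intersections are not covered. The threshold on $\beta$ for $K\ge3$ is not claimed to be optimal. Theorem 1 applies when no point of largest corank is split, but its local sharpness there is open. The estimator uses knowledge of $\mathcal C$, and its selection steps are not claimed to be computationally efficient.

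## Appendix A. Technical Proofs

### A.1 Preliminaries

Since $\beta>K\ge2$, the class $\mathcal C$ is compact in $C^K$.

**Interpolation.** Let $F$ be $C^k$ on a convex set containing the nodes $v_0,\dots,v_k$. Its Kergin interpolant (Kergin, 1980; Micchelli, 1980) is

$$v\mapsto\sum_{i=0}^k\int D^iF(\lambda_0v_0+\dots+\lambda_iv_i)[v-v_0,\dots,v-v_{i-1}]\,d\lambda. \tag{8}$$

The $i$th integral is over the standard simplex of volume $1/i!$. The interpolant agrees with $F$ at the nodes, and to first order at a repeated node. For bounded nodes, its coefficients are at most $C\|F\|_{C^k}$. When all nodes coincide, it is the Taylor polynomial.

**Charts.** Near a point of corank $k\le r$, rotate the inputs and use $d-k$ components of $f$ as coordinates. On a cube $\mathcal D$ this gives

$$f(w,v)=(w,h(w,v)),\qquad v\in\mathbb R^k,\qquad H=D_vh,\qquad J\asymp|\det H|.$$

Condition (G1) says that $\Gamma=DH$ is onto at that point. After shrinking the cube,

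$$\|DH-\Gamma\|\le c_\Gamma/4\ \text{ on }\mathcal D,\qquad |\Gamma^*Z|\ge c_\Gamma|Z|\ \text{ for }Z\in\mathbb R^{k\times k}. \tag{9}$$

The same construction and the same $\Gamma$ work for all $C^2$-close members of $\mathcal C$. By compactness, every member has at most $C$ such charts, and only finitely many $\Gamma$ occur. The charts and their inverses are uniformly bounded in $C^\beta$, and every ball of radius $c$ lies in one of them. If $K=2$ and $k=1$, we may also assume $|\partial_v^2h|\ge c$.

**Graphs.** Compactness gives a uniform lower bound on the reach. Hence the graphs $\gamma_M$ exist when $d_H(M,M_0)\le c$, with $\|\gamma_M\|_{C^\beta}\le C$ and $\|\gamma_M-\gamma_{M'}\|_\infty\le Cd_H(M,M')$. If $d_H(M,M_0)\le\delta$, interpolation of norms gives

$$\|D\Delta_M\|_\infty\le C\delta^{1-1/\beta}\le C(\delta/s+s^{\beta-1}). \tag{10}$$

**Fibers.** Every map within $C^K$ distance $c$ of an input map of the class is at most $K$-to-one on each ball of radius $c$. Otherwise there are maps $f_j\to f$ in $C^K$, with $f$ from the class, each constant on $K+1$ points that tend to some $t$. By (8), the interpolants at these points converge to the Taylor polynomial of $f$ at $t$. Rouché's theorem in several variables then contradicts (G2).

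In particular, all fibers have at most $C$ points. Moreover, for small $\lambda$,

$$\{t:|f(t)-x|\le\lambda\}\ \text{ is covered by }C\text{ balls of radius }C\lambda^{1/K}. \tag{11}$$

To see this, suppose $K+1$ points of the set lie in one ball of radius $c$ and are $A\lambda^{1/K}$-separated. Disjoint bumps of $C^K$ norm at most $CA^{-K}$ move all their values to $x$. This is impossible for large $A$, so a maximal separated subset gives the cover.

**Concentration.** Let $W$ be a function of $(X,Y)$ with $\mathbb EW^2\le v$ and $|W|\le b(1+|Y|)^C$. Truncate at $|Y|\le\log^2m$ and apply Bernstein's inequality. For $1\le\tau\le\log^3m$, the mean of $m$ copies satisfies

$$|\bar W-\mathbb EW|\le C\sqrt{v\tau/m}+Cb(\log m)^C/m \tag{12}$$

with probability at least $1-Ce^{-\tau}$.

### A.2 Proof of Lemma 1

A *plate* is a rectangular box $\mathcal R\subset\mathbb R^d$, of any orientation, with $d-r$ sides of length $s$ and $r$ sides of length $s^2$. Its concentric double is $2\mathcal R$. Steps 1 to 3 prove the following.

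*Claim.* For every $\alpha>0$, and all sufficiently small $\eta$ and $s$, the inputs that are not good fill at most a fraction $C\alpha$ of every plate.

**Step 1: a bound with a logarithm.** Let $f=(w,h)$ on a cube, with $|Dh|,|D^2h|\le C$ and $\|DH-\Gamma\|\le c_\Gamma/2$. We show that

$$\operatorname{vol}f^{-1}(2\mathcal R)\le Cs^d\log(1/s). \tag{13}$$

On this preimage, $w$ stays within $Cs$ of some $w_0$. Cover the preimage by balls of radius $Cs$ around points $t_j=(w_0,v_j)$ of the cube, with the $v_j$ being $s$-separated. Let $E$ be the span of the short sides of $\mathcal R$.

On the $j$th ball, $f$ is affine up to $O(s^2)$. Let $\mu_1,\dots,\mu_r$ be the singular values of $Df(t_j)$ followed by projection onto $E$. The ball contributes a volume of at most

$$Cs^d\prod_{i\le r}\min(1,s/\mu_i)\le Cs^d\operatorname{vol}_r\{\xi\in E:\ |\xi|\le1,\ |Df(t_j)^*\xi|\le s\}.$$

The total is therefore at most $Cs^d\int_{\xi\in E,\,|\xi|\le1}n(\xi)\,d\xi$, where $n(\xi)$ counts the indices with $|Df(t_j)^*\xi|\le s$. Always $n(\xi)\le Cs^{-r}$.

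Suppose $|\xi|\ge2s$ and $n(\xi)>0$. Split $\xi=(\xi',\xi'')$ according to $f=(w,h)$. Since $Df^*\xi=(\xi',0)+Dh^*\xi''$, we have $|\xi''|\ge c|\xi|$. If both $i$ and $j$ are counted, the symmetry of second derivatives gives

$$2s\ge|\{Dh(t_i)-Dh(t_j)\}^*\xi''|
=\Big|\int_0^1DH\{t_j+\lambda(t_i-t_j)\}^*[\xi''(v_i-v_j)^\top]\,d\lambda\Big|
\ge\frac{c_\Gamma}2|\xi''|\,|v_i-v_j|.$$

Hence $n(\xi)\le C|\xi|^{-k}\le C|\xi|^{-r}$. Integration over the $r$-dimensional space $E$ proves (13).

**Step 2: removing the logarithm for polynomials.** Restrict Step 1 to polynomials $h$ of degree at most $\ell$, on arbitrary cubes. These form a semialgebraic family. For $0<\eta'\le1$, let $Z$ be the set

$$2\mathcal R\cap f\{|\det H|\le\eta's^r\},$$

written in affine coordinates in which $\mathcal R=[-1,1]^d$. The area formula and (13) give $\operatorname{vol}Z\le C\eta'\log(1/s)$.

Let $e(s)$ be the supremum of those $\eta'$ for which no $Z$, over all cubes, polynomials and plates, contains an open ball of radius $\alpha$. For small $s$, we have $e(s)\ge c\alpha^d/\log(1/s)$. By the Tarski–Seidenberg theorem, $e$ is semialgebraic. A bounded semialgebraic function has a limit at $0^+$, and is $O(s^p)$ for some $p>0$ if that limit is zero (Bochnak et al., 1998, Chapter 2). The logarithmic lower bound rules this out. Thus $e(0^+)>0$.

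Take $\eta'<e(0^+)$ and $s$ small. Every point of $Z$ is then within $\alpha$ of $\partial Z$. By quantifier elimination for the whole family, $\partial Z$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $\alpha$. The $2\alpha$-neighborhood of such a zero set has volume at most $C\alpha$ in a fixed ball (Wongkew, 1993; Basu and Lerario, 2021, Theorem 1.1). So the $\alpha$-neighborhood of $Z$ has volume at most $C\alpha$.

**Step 3: general maps.** Let $K\ge3$. By (11), $f^{-1}(2\mathcal R)$ is covered by $C$ cubes of side $Cs^{1/K}$, each inside a chart. On each cube, replace $h$ by its Taylor polynomial of degree $\ell$. By (3), this changes

$$f\text{ by }O(s^{\beta/K})=o(s^2),\qquad \det H\text{ by }O(s^{(\beta-1)/K})=o(s^r),\qquad D^2h\text{ by }o(1).$$

By (9), the polynomial belongs to the family of Step 2.

If $x\in\mathcal R$ is not good, some $t$ satisfies $|f(t)-x|\le\eta s^2$ and $|\det H(t)|\le C\eta s^r$. For small $\eta$ and $s$, the normalized $x$ is thus within $\alpha$ of one of the $C$ sets $Z$. The claim follows.

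Now let $K=2$. In a chart with $k=1$, we have $|\partial_v^2h|\ge c$. If $|\partial_vh(w,v)|\le C\eta s$, then $h(w,v)$ is within $C\eta^2s^2$ of the minimum or maximum of $h(w,\cdot)$. That extremum is Lipschitz in $w$. So the inputs that are not good lie within $C\eta s^2$ of $C$ Lipschitz graphs. They fill at most a fraction $C\eta$ of every cube of side $s^2$, which proves the claim.

**Step 4: the patch.** Write $J_s=J_s(z_0)$. The $s$-ball of $M_0$ around $z_0$ projects into a box with sides $Cs(\lambda_i+s)$. This proves the second assertion of the lemma. The box is covered by $CJ_s/s^r$ plates, so its inputs that are not good have volume at most $C\alpha J_ss^d$.

In a chart, let $U_1\operatorname{diag}(\mu_i)U_2$ be a singular value decomposition of $H$ at $z_0$. Then $J_s\asymp\prod_{i\le k}(\mu_i+s)$. By (9), $H$ takes the value $U_1\operatorname{diag}(\mu_i+cs)U_2$ at a point within $s/2$ of $z_0$. On a ball of radius $c's$ around that point, $J\ge cJ_s$.

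By the area formula and the bound on fibers, the part of this ball whose inputs are not good has volume at most $C\alpha s^d$. Choose $\alpha$ small, and then $\eta$ small. ∎

### A.3 Proof of Proposition 1

Write $\Delta=\Delta_M$ and $J_s=J_s(z_0)$. Let $J_M$ be the Jacobian of $\pi$ on $M$.

**Step 1: matching the fibers.** For good $x$, we show that the points $z_j$ of $M_0$ over $x$ correspond bijectively to the points $z_j'=(x,u_j')$ of $M$ over $x$, with

$$|z_j'-z_j|\le C\delta/J(z_j)\le\theta:=C\delta s^{-r},\qquad J_M(z_j')\asymp J(z_j). \tag{14}$$

Take any $z\in M_0$ with $J(z)>\eta s^r$. Parametrize both manifolds as graphs over $T_zM_0$, and compose with $\pi$. The resulting maps $F_0,F$ are bounded in $C^2$. They differ by at most $C\delta$, and their derivatives differ by at most $C\sqrt\delta$. The least singular value of $DF_0(0)$ is at least $J(z)$, and $\sqrt\delta/J(z)$ is small.

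On a ball of radius $cJ(z)$, both maps are therefore injective, with Jacobian comparable to $J(z)$ and inverse Lipschitz constant at most $2/J(z)$. Both images contain the $\delta$-ball around $\pi z$. Applying this at $z_j$ produces $z_j'$. Local injectivity of $F_0$ shows that distinct points have distinct partners.

Conversely, let $z'\in M$ lie over $x$, and take $z\in M_0$ within $\delta$ of it. Goodness gives $J(z)>\eta s^r$. So some $z_j$ lies within $C\delta/J(z)$ of $z$, and $J(z_j)\asymp J(z)$. Local injectivity of $F$ gives $z'=z_j'$. This proves (14). Note also that $\theta\le s^r$.

The point $z_j'$ contributes $p_j\asymp1/J(z_j)\le Cs^{-r}$ to the density of $X$ at $x$. Lemma 1 now gives

$$\mathbb P(X\in\pi B)\le Cs^{d-r}J_s. \tag{15}$$

**Step 2: the means.** The kernel of $DQ(z)$ is $T_zM_0$, and its nonzero singular values are comparable to one. Complementary minors of an orthogonal matrix have equal absolute values, so

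$$|\det A_z(u_1)|=|\det D_uQ(z)|\asymp J(z).$$

By (8), the polynomials $P_z$ and $J(z)L_z$ therefore have bounded degrees and coefficients.

First let $\nu=\sigma^2$. By (4) and the area formula, $\mathbb E\hat\Sigma=s^{-d}\int_B\phi_z\phi_z^\top a(z)$ and $\mathbb E\hat V=s^{-d}\int_B\phi_zb(z)^\top$, where

$$a(z)=J(z)\sum_jp_jL_z(u_j'),\qquad b(z)=J(z)\sum_jp_jL_z(u_j')P_z(u_j').$$

By (14), $a(z)=J(z)p_1+O(\theta s^{-r})\asymp1$. A normalized polynomial of bounded degree has $L^2$ norm bounded below on any subset of the unit ball of volume at least $c$. Lemma 1 thus gives $\mathbb E\hat\Sigma\succeq cI$.

Next consider

$$b(z)-a(z)\Delta(\zeta(z))=\sum_jJ(z)p_jL_z(u_j')\{P_z(u_j')-\Delta(\zeta(z))\}.$$

- For $j=1$, the prefactor is bounded. First order interpolation gives $P_z(u_1')=\Delta(\zeta(z_1'))+O(\theta^2)$. By (10), the term is at most $C\{\theta^2+\theta(\delta/s+s^{\beta-1})\}\le C(\delta^2s^{-2r}+s^\beta)$.
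- For $j>k$, the fourth order zero of $L_z$ gives the bound $C\theta^4s^{-r}\le C\delta^2s^{-2r}$.
- For $2\le j\le k$, the prefactor is $O(\theta s^{-r})$ and the bracket is $O(\theta)$. The term is $O(\delta^2s^{-3r})$.

The last bound improves when $K=2$. Then $z_1$ and $z_2$ lie in one chart with $|\partial_v^2h|\ge c$ and have the same input. Taylor's formula gives $|u_1-u_2|\le CJ(z_2)$. The function $P_z-Q(x,\cdot)$ vanishes at $u_2$ and has zero derivative at $u_1$. Hence

$$|P_z(u_2')|\le|Q(z_2')|+C(|u_1-u_2|+\theta)\,|u_2'-u_2|\le C\delta,$$

and the term is $O(\delta^2s^{-2})$.

By Taylor's formula, $\Delta=\Theta^\top\phi+O(s^\beta)$ on $|\zeta|\le2s$, with $|\Theta|\le C$. In all cases,

$$|\mathbb E(\hat V-\hat\Sigma\Theta)|\le C(s^\beta+\delta^2s^{-\kappa}).$$

For general $\nu$, (4) and (15) show that both means change by at most

$$C|\nu-\sigma^2|\,s^{-d}J_s^{-1}\,\mathbb P(X\in\pi B)\le C|\nu-\sigma^2|s^{-r}.$$

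**Step 3: the fluctuations.** Every entry of $\hat\Sigma$ and $\hat V$ is a mean of variables bounded by $Cs^{-d}J_s^{-1}1_{\pi B}(X)(1+|Y|)^C$. By (15), their second moments are at most $Cs^{-d-r}/J_s$. Apply (12). Since $J_s\ge cs^r$ and $ms^{d+2r}\ge m^c$, the first term dominates and tends to zero with $m$.

Thus $\|\hat\Sigma^{-1}\|\le C$ on the event considered. The identity $\hat\Sigma^{-1}\hat V-\Theta=\hat\Sigma^{-1}(\hat V-\hat\Sigma\Theta)$ gives (5). ∎

### A.4 Proof of Lemma 2

Apply Step 1 of Section A.3 at the fixed bandwidth. Over $O$, the points $u_j$ are $c$-separated and $g(T)$ is within $C\delta$ of one of them. Also $\mathbb P(X\in O)\ge c$. Hence, when $X\in O$,

$$W_X(g(T))=O(\delta^2),\qquad \nabla^2W_X(g(T))\ge c.$$

By (4), the expectation of the average in (6) is

$$F(\nu)=O(\delta^2)+F_1(\sigma^2-\nu)+O\{(\sigma^2-\nu)^2\},\qquad F_1\ge c.$$

For small $c_0$, it follows that $|F(\nu)|\ge c|\nu-\sigma^2|-C\delta^2$ on the search interval. The average is a polynomial in $\nu$ of bounded degree. Applying (12) to its coefficients shows that it is uniformly within $C\sqrt{\tau/m}$ of $F$. Compare its values at $\hat\nu$ and at $\sigma^2$. ∎

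### A.5 Proof of Theorem 1

**Initialization.** Give the densities $\rho$ the weak-star topology. The parameter set is then compact, and the characteristic function depends continuously on the parameter.

The law of $(X,Y)$ determines $(M,\sigma)$. Indeed, suppose two representations have $\sigma<\sigma'$. Canceling the common Gaussian factor writes a compactly supported law as a convolution with a nonzero Gaussian, which is impossible. So $\sigma=\sigma'$, and the noiseless laws and their supports agree.

By compactness, close characteristic functions force close values of $(M,\sigma)$. The empirical characteristic function has mean squared error $O(1/n)$. Hence $d_H(M_0,M)\le C_0s_0^\beta$ and $|\nu_0-\sigma^2|\le c_0$ with probability $1-O(1/n)$.

**One round.** Put $\Lambda(s)=\log(1/s)$ if $d>r^2$, and $\Lambda(s)=1$ otherwise. Assume the conditions of Proposition 1 on $(s,\delta,m)$, and let $1\le\tau\le\log^2m$. We show that, with probability at least $1-Ce^{-\tau}$, the new manifold satisfies

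$$d_H(M',M)\le C_1\Big\{s^\beta+\delta^2s^{-\kappa}+\Big(\frac{\tau\Lambda(s)}{ms^{d+2r}}\Big)^{1/2}\Big\}. \tag{16}$$

By Lemma 2, $\hat\nu$ meets the condition of Proposition 1, and its term in (5) is absorbed in (16). There are at most $Cs^{-d}$ centers. If $d>r^2$, apply (5) at each of them with level $\tau+d\log(1/s)$.

If $d=r^2$, put $\lambda_z=J_s(z)/s^r\ge c$. For $\lambda\ge1$, at most $C\lambda^d$ centers have $\lambda_z\le\lambda$. In a chart with $k=r$, this inequality forces $|H|\le C\lambda s$, and $H$ is bi-Lipschitz by (9). In a chart with $k<r$, it forces $\lambda\ge c/s$, so the total number of centers suffices.

Apply (5) at the center $z$ with level $\tau_z=\tau+(d+1)\log(2+\lambda_z)$. Then $\sum_ze^{-\tau_z}\le Ce^{-\tau}$ and $\tau_z/\lambda_z\le C\tau$.

In both cases, all local fits have the accuracy stated in (16). The true $M$ is a limit of candidates, so $\Delta_{M'}-\Delta_M$ obeys the same bound at every center. The graphs over $|\zeta|\le2s$ cover both $M$ and $M'$. This proves (16).

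**Iteration.** Take $C_0=3C_1$. Since $\beta>\kappa$, we can choose $s_0$ so that $\delta=C_0(2s)^\beta$ satisfies $\delta\le cs^\kappa$ and $\delta^2s^{-\kappa}\le s^\beta$ for all $s\le s_0$. With $\tau=\log n$, (16) shows inductively that round $j$ has error at most $C_0s_j^\beta$. The $O(\log n)$ preliminary rounds use $o(n)$ observations and fail with total probability $O(\log n/n)$.

In the final round, $\delta\le(\log n)^Cs^\beta$. So again $\delta\le cs^\kappa$ and $\delta^2s^{-\kappa}\le s^\beta$. By (16), the error exceeds $C\sqrt\tau\,\omega_n$ with conditional probability at most $Ce^{-\tau}$. The loss is bounded, so integration over $\tau\le\log^2m$ finishes the proof. ∎

### A.6 Proof of Theorem 2

Let $t_*$ be the split point. Choose a chart around it in which volume is Lebesgue measure. Replacing $\Psi$ near $t_*$ by a Taylor polynomial of high degree, with a cutoff, changes it arbitrarily little in $C^\beta$. We may therefore assume that $\Psi$ is polynomial near $t_*$. For a small constant $c_2$, put

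$$s=(\Lambda_n/n)^{1/(2\beta+d+2r)},\qquad \delta=c_2s^\beta .$$

**Step 1: a smooth signed sum.** The first split condition implies that $f$ has multiplicity $2^r$ at $t_*$. We use the local residue formula (Griffiths and Harris, 1978, Chapter 5). In a small complex ball $\Omega$ around $t_*$, every regular value $x$ near $f(t_*)$ has exactly $2^r$ preimages. For holomorphic $F$,

$$\sum_{t\in\Omega:\,f(t)=x}\frac{F(t)}{\det Df(t)}=\frac1{(2\pi\mathrm i)^d}\int_{\mathcal T}\frac{F(t)\,dt}{\prod_i\{f_i(t)-x_i\}},$$

where $\mathcal T=\{|f_i-f_i(t_*)|=\epsilon_i,\ i\le d\}$ is a fixed cycle.

Take $F(t)=\varphi(y-g(t))$, where $\varphi$ is the entire extension of the standard normal density. Call the sum $R(x,y)$. The integral representation gives, near $f(t_*)$,

$$|R(x,y)-R(x',y)|\le C|x-x'|\,\varphi(y)e^{C|y|}. \tag{17}$$

**Step 2: a region with all branches real.** By (G1), the points of corank $r$ near $t_*$ form a manifold of dimension $d-r^2$. Call such a point $t_0$ a *site*. Let $S$ multiply $E_{t_0}$ by $s^{-2}$ and its orthogonal complement by $s^{-1}$. As $s\to0$ and $t_0\to t_*$,

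$$S\{f(t_0+s\xi)-f(t_0)\}\longrightarrow f^0(\xi)=Df(t_*)\xi+\tfrac12\mathbb B_{t_*}(\xi,\xi),$$

with all derivatives, locally uniformly.

By (G1), choose $\xi_*$ with $\mathbb B_{t_*}(\xi_*,\cdot)=W$ on the kernel, where $W$ comes from the second split condition. For $v$ in the kernel,

$$f^0(\xi_*+v)=f^0(\xi_*)+Wv+\tfrac12\mathbb B_{t_*}(v,v).$$

So some value of $f^0$ has $2^r$ real preimages. They are simple, by Bézout's theorem.

Let $O$ be a small fixed ball around this value, and put $G=f(t_0)+S^{-1}O$. By the inverse function theorem, there are disjoint sheets $V_1,\dots,V_{2^r}$ within $Cs$ of $t_0$, each mapped diffeomorphically onto $G$. They exhaust the preimages of $G$ in $\Omega$. Uniformly over sites near $t_*$,

$$\operatorname{vol}G\asymp s^{d+r},\qquad |\det Df|\asymp s^r\ \text{ on the sheets}.$$

Write $R=R_+-R_-$ on $G$, separating the sheets by the sign of $\det Df$.

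**Step 3: two states of a site.** Take a smooth bump $\chi_0\ge0$, compactly supported in $O$, with maximum one. For a unit vector $e\in E_{t_0}$, put

$$\Phi(x)=x+\delta\,\chi_0\big(S\{x-f(t_0)\}\big)\,e.$$

Since $\delta/s^2\to0$, this is a diffeomorphism of $G$, and $\det D\Phi=1+O(\delta/s^2)$.

In state $+$, modify the sheets of positive sign. Replace $f$ there by $\Phi\circ f$, and replace the latent density $1$ by $(\det D\Phi)\circ f$. In state $-$, do the same on the sheets of negative sign. The map $g$ is unchanged. By Step 2, the modification has $C^\beta$ norm at most $C\delta s^{-\beta}=Cc_2$.

In the two states, these sheets contribute the following to the unnormalized density of $(X,Y)$:

$$p_+=R_+(\Phi^{-1}x,y)+R_-(x,y),\qquad p_-=R_+(x,y)+R_-(\Phi^{-1}x,y).$$

Their difference is $R(\Phi^{-1}x,y)-R(x,y)$. On $G$ we also have $p_-\ge cs^{-r}\varphi(y)e^{-C|y|}$. By (17),

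$$\int_{G\times\mathbb R^q}\frac{(p_+-p_-)^2}{p_-}\le C\delta^2s^r\operatorname{vol}G\le C\delta^2s^{d+2r}. \tag{18}$$

Let $t_1\in V_1$ be a point where the bump equals one. The two embeddings $\Psi_\pm=(f_\pm,g)$ differ there by $\pm\delta(e,0)$. If $|\Psi_-(t)-\Psi_+(t_1)|\le\delta/2$, then $|t-t_1|\le C\delta$, because the embeddings are uniformly bi-Lipschitz. Near $t_1$ we have $|e^\top Df_-|\le C(s+\delta/s)$. So the two points still differ by $\delta-o(\delta)$ in the direction $(e,0)$, a contradiction. The manifolds are therefore at least $\delta/2$ apart.

**Step 4: testing.** If $d=r^2$, use the single site $t_*$ and put $k=1$. Otherwise use $k\asymp1/s$ sites, separated by a large multiple of $s$. In hypothesis $0$, all sites are in state $-$. In hypothesis $i$, only site $i$ is in state $+$.

Normalize the latent densities. They tend uniformly to one, so all hypotheses belong to the model when $c_2$ is small. Their manifolds are pairwise $\delta/2$-separated by Step 3.

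Let $\tilde p_i$ be the unnormalized density of $(X,Y)$ under hypothesis $i$. Its total mass tends to one, so (18) gives

$$\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le\chi^2(\mathbb P_i,\mathbb P_0)\le C\operatorname{Var}_{\mathbb P_0}(\tilde p_i/\tilde p_0)\le C\int\frac{(\tilde p_i-\tilde p_0)^2}{\tilde p_0}\le\frac{Cc_2^2\Lambda_n}n.$$

For $n$ observations, the divergence is a small multiple of $\log(k+1)$. The bounds of Le Cam and Fano (Tsybakov, 2009, Theorems 2.2 and 2.5) show that every test errs with probability at least $c$ under some hypothesis. Thus the risk is at least $c\delta$. ∎

### A.7 Proof of Proposition 2

(i) Since $N$ is compact, $f$ has critical points. In a chart they form the hypersurface $\{\partial_vh=0\}$. If none is a fold, the field $\partial_v$ is tangent to this hypersurface. Then $f$ is constant on a segment, contradicting the finiteness of fibers.

(ii) Use inputs $(w,x'')\in\mathbb R^{d-r}\times\mathbb R^r$ and outputs $v\in\mathbb R^r$. Label $r^2-r$ coordinates of $w$ as $w_{ij}$ with $i\ne j$, and put

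$$h_i(w,v)=v_i^2+\sum_{j\ne i}w_{ij}v_j.$$

Embed a $d$-sphere so that it agrees with $\{x''=0\}$ near the origin, and apply the diffeomorphism $x''\mapsto x''+h(w,v)$. The origin becomes a split point of corank $r$ satisfying (G1). Such a point persists under a small perturbation that makes the embedding generic. The corank is at most $r$, because there are only $r$ outputs. Append $q-r$ zero outputs. ∎

### A.8 Proof of Theorems 3 and 4

**Upper bounds.** Run steps 1 and 2 of Algorithm 1. With probability $1-O(\log n/n)$, the pilot error is at most

$$\delta\le(\log n)^Cn^{-\beta/(2\beta+d+2r)}.$$

In the final round, use as centers only the points of $M_0$ in the required slice. Return the slice of the selected manifold $M'$.

By compactness, the slicing is uniformly transversal and there are at most $C$ centers. By the inverse function theorem, $M$ and $M'$ each have one slice point within $C\delta$ of every center, and no others. If $C\delta\le s$, corresponding points differ by at most $C\sup_{|\zeta|\le2s}|\Delta_{M'}-\Delta_M|$.

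For Theorem 4, take $s=m^{-1/(2\beta+d+2r)}$. Proposition 1 and Lemma 2 give an error of at most $C\sqrt\tau s^\beta$ with probability at least $1-Ce^{-\tau}$. Integrate over $\tau$.

For Theorem 3, take $s=m^{-1/(2\beta+d)}$ and let $B$ be the whole $s$-ball. All points over a fixed neighborhood of $x_0$ have $J\ge c$. The proof of Proposition 1 therefore applies with each $s^r$ replaced by one and $\theta=C\delta$. Using the first inequality of (10), it gives the error bound

$$C\{s^\beta+\delta^{2-1/\beta}+\sqrt{\tau/(ms^d)}\}.$$

Since $\beta>r+1$, we have $(\beta-1)(2\beta+d)>2r\beta$. This yields $\delta^{2-1/\beta}=o(s^\beta)$ and $\delta=o(s)$. Integrate over $\tau$ again.

**Lower bounds.** Distinct points of a slice are $c$-separated, by transversality. Moving one of them by a small amount thus moves the slice by that amount in Hausdorff distance.

For Theorem 3, add to $g$ a bump of width $s$ and height $c_2s^\beta$ at a root of $f=x_0$. Even if the $T_i$ are observed, the divergence is at most $Cc_2^2ns^{2\beta+d}$. Take $s=n^{-1/(2\beta+d)}$ and apply Le Cam's bound.

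For Theorem 4, use the two states of the single site $t_*$ in Section A.6, with $s=n^{-1/(2\beta+d+2r)}$. Translate both in the output by $y_0-g(t_1)=O(s)$. They stay in $\mathcal C$, and their divergence is unchanged. Their inverse slices at $y_0$ are now $c_2s^\beta$ apart, so Le Cam's bound applies. ∎

### A.9 Proof of Proposition 3

Assume the interval starts at zero. Let $T$ be uniform and $\sigma=1$. Define the Prouhet–Thue–Morse signs $\varsigma_j=\pm1$ by

$$\prod_{i=0}^{k-1}(1-z^{2^i})=\sum_{j=0}^{2^k-1}\varsigma_jz^j.$$

For a smooth bump $\chi\ge0$ supported in $(0,1)$, put

$$f_\pm(t)=f(t)+c_2s^\beta\sum_{j:\,\varsigma_j=\pm1}\chi(t/s-j).$$

For small $c_2$, both curves lie in the ball, and they are at least $cs^\beta$ apart. With $\mathsf D_x$ the point mass at $x$, the laws of one observation differ by

$$s\int_0^1\big(\mathsf D_{c_2s^\beta\chi(\lambda)}-\mathsf D_0\big)\otimes\sum_j\varsigma_j\,\mathcal N\{s(j+\lambda),1\}\,d\lambda.$$

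The inner sum is a $k$-fold finite difference of a normal density, with steps at most $2^ks$. The total variation distance is therefore at most $C_ks^{k+1}$. Take $s$ to be a small multiple of $n^{-1/(k+1)}$ and apply Le Cam's bound. ∎
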